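\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\def\R{{\mathbb R}}
\def\E{\mathbf{E}}
\def\hx{\hat{x}}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Lightweight Convergence Proof\\ for Stochastic SAGA with Infinite Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation turns a finite sum into a sum of expectations. For linear models, Zheng and Kwok showed that stochastic SAGA (S-SAGA) minimizes such an objective at an $O(1/t)$ rate, with a variance constant that comes from the perturbations alone. Their proof extends the original analysis of SAGA and inherits its auxiliary iterates and tuned parameters. The familiar short analyses of SAGA do not reach the stepsizes that their theorem allows. In this paper, we give a short proof of the full theorem, including its proximal version. We subtract the strong convexity from the fresh gradient only, and bound the stored gradients by a moving average of the objective gap. One textbook inequality and a scalar recursion then suffice. The proof also allows larger stepsizes, lowers the noise constant from $4$ to $3$, and gives the rate for iterate averaging in a few more lines.
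\end{abstract}

\section{Introduction}

Many learning problems ask for the minimizer of an average of $n$ losses plus a regularizer. Variance reduction methods such as SAGA \citep{defazio} solve smooth, strongly convex problems of this kind at a linear rate. When the samples are randomly perturbed, for example by dropout, the problem takes the form
\begin{equation}\label{eq:problem}
\min_\theta F(\theta)\equiv\frac1n\sum_{i=1}^n\E_{\xi_i}[\ell_i(\theta;\xi_i)]+g(\theta),
\end{equation}
where $\xi_i$ is the perturbation of sample $i$. A stored gradient is now inaccurate for two reasons: it was computed at an old iterate, and with an old perturbation.

\citet{zheng} proposed two algorithms for (\ref{eq:problem}) with a linear model. The first, SSAG, is covered by the standard analysis of stochastic gradient descent (see Remark~\ref{rem:ssag}). Their main convergence result, Theorem~2 of their paper, concerns the second, stochastic SAGA (S-SAGA). Under Assumptions~\ref{as:curv} and~\ref{as:noise} below, take stepsizes $\eta_t=c/(\gamma+t)$ with $c>1/\mu$, $\gamma>0$ and $\eta_1\le 1/(3(\mu n+L))$. The theorem states that
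\begin{equation}\label{eq:zk}
\E\|\theta_t-\theta_*\|^2\le\frac{1}{\gamma+t+1}\max\left\{\frac{4c^2\sigma_c^2}{c\mu-1},\,(\gamma+1)C_2\right\},
\end{equation}
where $\theta_*$ minimizes $F$ and $C_2=\|\theta_0-\theta_*\|^2+\frac{2n}{3(\mu n+L)}[F(\theta_0)-F(\theta_*)]$.

In this paper, we prove a slightly stronger form of (\ref{eq:zk}) by a simpler argument. It consists of one bound for the iterate, one bound for the stored values, and a substitution of the second into the first. No lemma from an earlier analysis of SAGA or S-SAGA is assumed. The complete proof occupies Appendices~\ref{app:lemma}--\ref{app:main}.

\medskip\noindent{\bf Notations}.
The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $[n]=\{1,\dots,n\}$. The Bregman divergence of a differentiable function $u$ is $B_u(y,x)=u(y)-u(x)-\langle\nabla u(x),y-x\rangle$.

\section{Related Work}

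\subsection{Learning with Perturbed Samples}

We work in the setting of \citet{zheng}. Sample $x_i\in\R^d$ is observed as $\hx_i=\psi(x_i,\xi_i)$, which has mean $\bar x_i$. Let
\[
\ell_i(\theta;\xi_i)=\phi_i(\hx_i^T\theta),\qquad f_i(\theta;\xi_i)=\ell_i(\theta;\xi_i)+g(\theta),
\]
where $\phi_i$ and $g$ are convex and differentiable. As usual, $F$ is finite and $\nabla F$ is the mean of the sample gradients $\nabla f_i(\cdot\,;\xi_i)$. S-SAGA (Algorithm~\ref{alg}) keeps a table with one scalar per sample.

\begin{algorithm}[ht]
\caption{S-SAGA \citep{zheng}.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\theta_0$ and stepsizes $\eta_t>0$.
\STATE for each $i\in[n]$, draw a perturbed copy $\hx_i$ of $x_i$ and set $a_i^0\leftarrow\phi_i'(\hx_i^T\theta_0)$
\FOR{$t=1,2,\dots$}
\STATE independently of the past, draw $i_t$ uniformly from $[n]$ and a perturbed copy $\hx_{i_t}$ of $x_{i_t}$
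\STATE $d_t\leftarrow\phi_{i_t}'(\hx_{i_t}^T\theta_{t-1})$
\STATE $v_t\leftarrow(d_t-a_{i_t}^{t-1})\hx_{i_t}+\frac1n\sum_{j=1}^n a_j^{t-1}\bar x_j+\nabla g(\theta_{t-1})$
\STATE $\theta_t\leftarrow\theta_{t-1}-\eta_tv_t$
\STATE $a_{i_t}^t\leftarrow d_t$, and $a_j^t\leftarrow a_j^{t-1}$ for $j\ne i_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:curv}
Every $f_i(\cdot\,;\xi_i)$ is $\mu$-strongly convex, with $\mu>0$, and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:noise}
Let $\hx_i$ and $\hx_i'$ be perturbed copies of $x_i$, independent of each other and of the run. For all $t\ge0$,
\[
\frac1n\sum_{i=1}^n\E\left[\big(\phi_i'(\hx_i'^T\theta_t)-\phi_i'(\hx_i^T\theta_t)\big)^2\|\hx_i\|^2\right]\le\sigma_c^2 .
\]
\end{assumption}

These are Assumptions~1, 4 and~5 of \citet{zheng}, except that the noise bound need only hold on average over $\theta_t$.

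\subsection{Analyses of Variance Reduction}

To our knowledge, the original proof is the only earlier proof of (\ref{eq:zk}). It follows \citet{defazio}, and records the iterate and the perturbation behind each table entry. It combines Lemma~1 of \citet{defazio} with a variance bound that has a free parameter and retains a negative multiple of $\|\nabla F(\theta)-\nabla F(\theta_*)\|^2$. A further inequality converts this term to function values. The parameters are then tuned so that three coefficients are nonpositive.

A shorter analysis of SAGA is due to \citet{hofmann}; see \citet{gorbunov} for a general version and \citet{fareed} for a recent exposition. It needs strong convexity only of the average. However, it charges both the fresh and the stored gradients to the objective gap. This confines it to stepsizes below $1/(4L)$ even without noise, whereas (\ref{eq:zk}) allows nearly $1/(3L)$ when $L\gg\mu n$. For unperturbed linear models, \citet{qian} reach $1/(\mu n+3L)$ when the strong convexity lies in a proximal term. \citet{zhu} obtain high-probability bounds for unperturbed sums by controlling the ages of the entries. \citet{kulunchakov} treat perturbed sums with estimate sequences, but their SAGA variant stores noisy gradient vectors and has a different noise constant.

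Our proof borrows several ideas. Subtracting $\frac\mu2\|\cdot\|^2$ is classical \citep{nesterov}, and also underlies Lemma~1 of \citet{defazio}. \citet{zhou} expand the iteration itself in shifted gradients, as we do. They shift the stored gradients as well, which changes the SAGA estimator, while we leave the table unshifted. The table recursion and the separation of noise from staleness follow \citet{hofmann} and \citet{zheng}. The final induction is the usual one for SGD \citep{bottou}, and the weighted averaging follows \citet{lacoste} and \citet{bietti}.

\section{A Short Analysis of S-SAGA}

Let $(i,\xi)$ be a test sample independent of the run: $i$ is uniform on $[n]$, and $\xi$ is a perturbation for $x_i$. Write
\[
\hx=\psi(x_i,\xi),\qquad \ell=\ell_i(\cdot\,;\xi),\qquad f=\ell+g,\qquad h=f-\tfrac\mu2\|\cdot\|^2 .
\]
We follow three nonnegative numbers, which measure the distance, the objective gap and the table error:
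\[
R_t=\E\|\theta_t-\theta_*\|^2,\qquad D_t=\E B_F(\theta_t,\theta_*),\qquad H_t=\E\|a_i^t\hx-\nabla\ell(\theta_*)\|^2 .
\]
For problem (\ref{eq:problem}), $\nabla F(\theta_*)=0$ and so $D_t=\E F(\theta_t)-F(\theta_*)$. Throughout, $q_t=1-\mu\eta_t$.

\subsection{Bounding the Iterate and the Table}

Smoothness is used through the following standard inequality \citep[Theorem~2.1.5]{nesterov}.

\begin{lemma}\label{lem}
For $u\in\{\ell,h\}$ and all $x,y$, we have $\|\nabla u(y)-\nabla u(x)\|^2\le2LB_u(y,x)$.
\end{lemma}

Expanding one step in terms of $h$ produces the inner product
\begin{equation}\label{eq:split}
\langle\nabla h(\theta)-\nabla h(\theta_*),\theta-\theta_*\rangle=B_h(\theta_*,\theta)+B_h(\theta,\theta_*).
\end{equation}
By Lemma~\ref{lem}, the first divergence alone absorbs the second moment of the fresh gradient. The second is therefore left intact, and appears below as the term $-2\eta_tD_{t-1}$.

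\begin{proposition}\label{prop:iterate}
If $3\eta_tL\le q_t$, then $R_t\le q_t(R_{t-1}-2\eta_tD_{t-1})+\frac32\eta_t^2H_{t-1}$.
\end{proposition}

Each entry of the table is overwritten with probability $1/n$ per iteration. Accordingly, define the moving average
\begin{equation}\label{eq:M}
M_0=D_0,\qquad M_t=\left(1-\frac1n\right)M_{t-1}+\frac1nD_{t-1}.
\end{equation}

\begin{proposition}\label{prop:table}
$H_t\le2\sigma_c^2+4LM_t$ for all $t\ge0$.
\end{proposition}

The error of an entry is bounded at the moment it is written. Hence Assumption~\ref{as:noise} is applied at one iterate at a time, and no record of old iterates or perturbations is needed.

\subsection{Convergence Analysis}

Substituting Proposition~\ref{prop:table} into Proposition~\ref{prop:iterate}, and eliminating $D_{t-1}$ with (\ref{eq:M}), leads to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:curv} and~\ref{as:noise} hold. Run S-SAGA with $\eta_t=c/(\gamma+t)$, where $c>1/\mu$, $\gamma>0$ and $\eta_1\le1/(3L+(n+1)\mu)$. Then, for all $t\ge0$,
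\[
\E\|\theta_t-\theta_*\|^2\le\frac{\nu}{\gamma+t+1},\qquad
\nu\equiv\max\left\{\frac{3c^2\sigma_c^2}{c\mu-1},\,(\gamma+1)C\right\},
\]
where $C\equiv\|\theta_0-\theta_*\|^2+2n\eta_1B_F(\theta_0,\theta_*)$.
\end{theorem}

If $\eta_1\le1/(3(\mu n+L))$, the stepsize condition holds and $C\le C_2$. Thus Theorem~\ref{thm:main} implies (\ref{eq:zk}) for every stepsize allowed there. It also holds unchanged for proximal S-SAGA (Appendix~\ref{app:composite}). The same recursion covers constant stepsizes.

\begin{corollary}\label{cor}
Under the same assumptions, if $\eta_t=\eta\le1/(3L+(n+1)\mu)$ for all $t$, then $\E\|\theta_t-\theta_*\|^2\le(1-\mu\eta)^tC+3\eta\sigma_c^2/\mu$.
\end{corollary}

The quantity that contracts is $R_t+2n\eta_tq_tM_t$. Up to scaling, it is the expectation of the Lyapunov function of \citet{defazio} and \citet{zheng}. The simplification lies in how it is obtained and shown to contract: here it results from the substitution, with no parameters to solve for. Table~\ref{tab} compares the two proofs.

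\begin{table}[ht]
\caption{Ingredients and constants of the two proofs for S-SAGA.}\label{tab}
\begin{center}
\begin{tabular}{lcc}
\hline
& \citet{zheng} & this paper\\ \hline
gradient inequalities & three & one (Lemma~\ref{lem})\\
auxiliary state & $n$ old iterates, $n$ old perturbations & the number $M_t$\\
weights in Young's inequality & tuned at each iteration & fixed\\
coefficient conditions & three & (\ref{eq:step}), and $\eta_tq_t$ nonincreasing\\
largest $\eta_1$ & $1/(3L+3n\mu)$ & $1/(3L+(n+1)\mu)$\\
noise constant & $4$ & $3$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}\label{rem:ssag}
We claim no simplification for SSAG, whose proof in \citet{zheng} is already the standard one. Its estimator is unbiased, and their assumptions bound its variance by $\sigma_a^2$. For $\eta_t\le1/L$, smoothness and $\|\nabla F\|^2\ge2\mu(F-F(\theta_*))$ give $D_t\le q_tD_{t-1}+\frac12L\eta_t^2\sigma_a^2$. The induction at the end of Appendix~\ref{app:main}, with $\frac12L\sigma_a^2$ in place of $3\sigma_c^2$, then gives their Theorem~1.
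\end{remark}

\subsection{Iterate Averaging}

Consider the weighted average
\[
\bar\theta_T=\frac{2}{T(2\gamma+T-1)}\sum_{t=0}^{T-1}(\gamma+t)\theta_t .
\]
To bound its objective value, we eliminate only half of the term $2\eta_tD_{t-1}$ in Proposition~\ref{prop:iterate} and keep the other half.

\begin{theorem}\label{thm:avg}
Let Assumptions~\ref{as:curv} and~\ref{as:noise} hold. Run S-SAGA on (\ref{eq:problem}) with $\eta_t=2/(\mu(\gamma+t))$, where $\gamma>0$ and $\eta_1\le1/(6L+(n+1)\mu)$. Then, for all $T\ge1$,
\[
\E F(\bar\theta_T)-F(\theta_*)\le\frac{4\mu\gamma(\gamma-1)}{3T(2\gamma+T-1)}\,C'+\frac{16\sigma_c^2}{\mu(2\gamma+T-1)},
\]
where $C'\equiv\|\theta_0-\theta_*\|^2+n\eta_1[F(\theta_0)-F(\theta_*)]$.
\end{theorem}

Theorem~4 of \citet{zheng} is stated for $c>1/\mu$, but its proof sets $c=2/\mu$, and we treat only that case. Under their condition $\eta_1\le1/(7(\mu n+L))$, the first term above is no larger than theirs and the second is half of theirs.

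\section{Conclusion}

We proved the convergence theorem for S-SAGA from one standard inequality and two short propositions. Shifting only the fresh gradient leaves the objective gap available to pay for the table, and a moving average of that gap controls the table error. The argument covers the smooth and proximal algorithms together, with slightly better constants than the original.

\appendix

\section{Extension to Proximal S-SAGA}\label{app:composite}

Let $r$ be a proper, closed, convex function, and let $\theta_*$ now minimize $F+r$. Proximal S-SAGA replaces step~7 of Algorithm~\ref{alg} by $\theta_t\leftarrow\prox_{\eta_tr}(\theta_{t-1}-\eta_tv_t)$, where $\prox_{\eta r}(y)=\arg\min_\theta\{\eta r(\theta)+\frac12\|\theta-y\|^2\}$. The proximal map is nonexpansive, and optimality gives $\theta_*=\prox_{\eta_tr}(\theta_*-\eta_t\nabla F(\theta_*))$. Hence
\begin{equation}\label{eq:nonexp}
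\|\theta_t-\theta_*\|\le\|\theta_{t-1}-\theta_*-\eta_t(v_t-\nabla F(\theta_*))\| .
\end{equation}
For $r=0$ this is an equality. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor} use step~7 and the optimality of $\theta_*$ only through (\ref{eq:nonexp}), so both results hold for every such $r$. This covers the composite form of (\ref{eq:zk}) in the appendix of \citet{zheng}, where $B_F(\theta_0,\theta_*)$ replaces $F(\theta_0)-F(\theta_*)$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lemma}

\begin{proof}
Both $u$ and $f-u$ are convex, so $0\le B_u(y,x)\le B_f(y,x)\le\frac L2\|y-x\|^2$ for all $x,y$. With $w=\nabla u(y)-\nabla u(x)$ and $z=y-w/L$,
\[
0\le B_u(z,x)=B_u(y,x)+\langle w,z-y\rangle+B_u(z,y)\le B_u(y,x)-\frac{\|w\|^2}{2L}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iterate}}

\begin{proof}
Let $\E_t$ denote expectation given everything before iteration $t$. The sample drawn at iteration $t$ is independent of this history, so it can serve as the test sample $(i,\xi)$ in $H_{t-1}$. Write $\eta=\eta_t$, $q=q_t$, $\theta=\theta_{t-1}$, and
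\[
e=\theta-\theta_*,\qquad X=\nabla h(\theta)-\nabla h(\theta_*),\qquad Y=a_i^{t-1}\hx-\nabla\ell(\theta_*).
\]
We have $v_t=\nabla f(\theta)-a_i^{t-1}\hx+\E_t[a_i^{t-1}\hx]$ and $\nabla f(\theta_*)-\nabla F(\theta_*)=\nabla\ell(\theta_*)-\E_t\nabla\ell(\theta_*)$. Therefore
\[
v_t-\nabla F(\theta_*)=\mu e+X-(Y-\E_tY).
\]
Insert this in (\ref{eq:nonexp}) and expand the square. The vector $Y-\E_tY$ has mean zero and second moment at most $\E_t\|Y\|^2$. Since $\|x-y\|^2\le3\|x\|^2+\frac32\|y\|^2$,
\[
\E_t\|\theta_t-\theta_*\|^2\le q^2\|e\|^2+\E_t\big[3\eta^2\|X\|^2-2\eta q\langle X,e\rangle\big]+\tfrac32\eta^2\E_t\|Y\|^2 .
\]
Lemma~\ref{lem} and $3\eta L\le q$ give $3\eta^2\|X\|^2\le2\eta qB_h(\theta_*,\theta)$. By (\ref{eq:split}), the middle term is thus at most
\[
-2\eta q\,\E_tB_h(\theta,\theta_*)=\mu\eta q\|e\|^2-2\eta qB_F(\theta,\theta_*).
\]
As $q^2+\mu\eta q=q$, taking total expectations proves the claim.
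\end{proof}

\subsection{Proof of Proposition~\ref{prop:table}}

\begin{proof}
Let $(i,\xi)$ be independent of the whole run, and let $\hx'$ be a second, independent perturbed copy of $x_i$. The error of an entry computed at $\theta_t$ is
\[
N_t\equiv\E\|\phi_i'(\hx'^T\theta_t)\hx-\nabla\ell(\theta_*)\|^2
\le2\sigma_c^2+2\E\|\nabla\ell(\theta_t)-\nabla\ell(\theta_*)\|^2\le2\sigma_c^2+4LD_t .
\]
The first inequality adds and subtracts $\nabla\ell(\theta_t)=\phi_i'(\hx^T\theta_t)\hx$ and uses Assumption~\ref{as:noise}. The second uses Lemma~\ref{lem} and $B_\ell\le B_f$.

By the initialization, $H_0=N_0$. The event $\{i_t=i\}$ has probability $1/n$, independently of the test sample and the history before iteration $t$. On this event, entry $i$ is recomputed at $\theta_{t-1}$ with a fresh perturbation. Otherwise it is unchanged. Hence
\[
H_t=\left(1-\frac1n\right)H_{t-1}+\frac1nN_{t-1},
\]
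and the claim follows from (\ref{eq:M}) by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

\begin{proof}
Write $\eta=\eta_t$ and $q=q_t$. The stepsize condition gives
\begin{equation}\label{eq:step}
3\eta L\le1-(n+1)\mu\eta\le q(1-n\mu\eta)=nq^2-(n-1)q .
\end{equation}
In particular $3\eta L\le q$, so both propositions apply. As $D_t\le\frac L2R_t$, they also show inductively that all the quantities involved are finite. Combine them, and substitute $D_{t-1}=nM_t-(n-1)M_{t-1}$ from (\ref{eq:M}):
\begin{align*}
R_t+2n\eta qM_t&\le qR_{t-1}+2\eta\big[(n-1)q+3\eta L\big]M_{t-1}+3\eta^2\sigma_c^2\\
&\le q\,(R_{t-1}+2n\eta qM_{t-1})+3\eta^2\sigma_c^2 ,
\end{align*}
where the second line uses (\ref{eq:step}).

Let $V_t=R_t+2n\eta_tq_tM_t$ for $t\ge1$, and $V_0=C=R_0+2n\eta_1M_0$. The function $\eta(1-\mu\eta)$ increases on $[0,1/(2\mu)]$, which contains all the stepsizes. So $\eta_tq_t$ is nonincreasing in $t$ and at most $\eta_1$, and
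\begin{equation}\label{eq:rec}
R_t\le V_t\le(1-\mu\eta_t)V_{t-1}+3\eta_t^2\sigma_c^2 .
\end{equation}
For a constant stepsize, unrolling (\ref{eq:rec}) proves Corollary~\ref{cor}.

For Theorem~\ref{thm:main}, the definition of $\nu$ gives $R_0\le V_0\le\nu/(\gamma+1)$ and $3c^2\sigma_c^2\le(c\mu-1)\nu$. Put $k=\gamma+t$. If $V_{t-1}\le\nu/k$, then
\[
V_t\le\left(1-\frac{c\mu}{k}\right)\frac\nu k+\frac{(c\mu-1)\nu}{k^2}=\frac{(k-1)\nu}{k^2}\le\frac{\nu}{k+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

\begin{proof}
Now (\ref{eq:step}) holds with $6\eta L$ on the left. Substituting for only one of the two copies of $\eta qD_{t-1}$ gives
\begin{align*}
R_t+n\eta qM_t+\eta qD_{t-1}&\le qR_{t-1}+\eta\big[(n-1)q+6\eta L\big]M_{t-1}+3\eta^2\sigma_c^2\\
&\le q\,(R_{t-1}+n\eta qM_{t-1})+3\eta^2\sigma_c^2 .
\end{align*}
Let $W_t=R_t+n\eta_tq_tM_t$ for $t\ge1$, and $W_0=C'$. As in (\ref{eq:rec}),
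\[
W_t+\eta_tq_tD_{t-1}\le q_tW_{t-1}+3\eta_t^2\sigma_c^2 .
\]
With $k=\gamma+t$, we have $\eta_t=2/(\mu k)$ and $q_t=(k-2)/k$. Also $q_t\ge3/4$, by the stepsize condition and $L\ge\mu$. Multiplying by $k(k-1)$, we get
\[
k(k-1)W_t+\frac{3(k-1)}{2\mu}D_{t-1}\le(k-1)(k-2)W_{t-1}+\frac{12\sigma_c^2}{\mu^2}.
\]
Sum over $t=1,\dots,T$ and use $W_T\ge0$ to obtain
\[
\sum_{t=0}^{T-1}(\gamma+t)D_t\le\frac{2\mu}{3}\gamma(\gamma-1)C'+\frac{8T\sigma_c^2}{\mu}.
\]
The weights on the left add up to $T(2\gamma+T-1)/2$, and $D_t=\E F(\theta_t)-F(\theta_*)$. The result follows from the convexity of $F$.
\end{proof}

\end{document}
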